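# Two Arcs Separate Bounded Linear Regularity, Strong CHIP, and CHIP

Claude

*Autonomous unpublished manuscript*

Bauschke, Borwein, and Tseng proved that bounded linear regularity, strong CHIP, and CHIP are distinct for pairs of closed convex cones in $\mathbb R^4$, and that they coincide for such pairs in $\mathbb R^3$. We give a short, self-contained proof.

Both counter-examples consist of a hyperplane and the cone generated by the arcs $(1,t,t^2,0)$ and $(1,t,\alpha t^2,t^3)$, $0\le t\le1$. The choice $\alpha=0$ gives strong CHIP without bounded linear regularity. The choice $\alpha=-1$, essentially a cone of Roshchina and Tunçel, gives CHIP without strong CHIP. The main step is to decide when a quadratic divided by $t^3$ is bounded below on $(0,1]$.

Keywords: Bounded linear regularity, CHIP, strong CHIP, normal cone, tangent cone

Mathematics Subject Classification: Primary 90C25; Secondary 52A15, 52A20

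## 1. Introduction

Let $C_1$ and $C_2$ be closed convex subsets of a Euclidean space $X$ whose intersection $C$ is nonempty. We compare three conditions on the pair $\{C_1,C_2\}$.

**"bounded linear regularity"** Each bounded set $S\subseteq X$ admits a constant $\kappa>0$ with
$$d(z,C)\le\kappa\max\{d(z,C_1),d(z,C_2)\}\quad\text{for all } z\in S.$$

**"strong CHIP"** At each $x\in C$, one has $N_C(x)=N_{C_1}(x)+N_{C_2}(x)$.

**"CHIP"** At each $x\in C$, one has $T_C(x)=T_{C_1}(x)\cap T_{C_2}(x)$.

These conditions arise in error bounds, duality, and projection methods; see [6]. Each implies the next. Bauschke, Borwein, and Tseng [7] showed that neither implication can be reversed, even for cones, and they found the least dimension in which cones can fail.

*Our purpose is to prove their result with one family of examples and one elementary computation.*

Sections 3–5 establish the four assertions of [7]:

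(i) a closed convex cone and a hyperplane in $\mathbb R^4$ can have strong CHIP without being boundedly linearly regular (Theorem 3.1);

(ii) a closed convex cone and a hyperplane in $\mathbb R^4$ can have CHIP without strong CHIP (Theorem 4.1);

(iii) the three conditions are equivalent for two closed convex cones in $\mathbb R^3$ (Theorem 5.3); and

(iv) a compact convex set and a plane in $\mathbb R^3$ can have CHIP without strong CHIP (Corollary 4.2).

The examples in [7] come from two unrelated constructions. The first rests on self-dual power cones and Jameson's property (G), and the second on a case analysis of tangent sequences. Here both follow from Proposition 2.3(ii). No tangent cone or facial structure of the examples has to be computed.

The closest earlier work is Example 2 of Roshchina and Tunçel [10]. Up to a change of coordinates and the length of the parabolic arc, their cone is our $K_{-1}$, so *the cone used for (ii) is due to them*. They show that it is tangentially exposed but not facially dual complete, which gives (ii) for the cone and the span of a face. Their statement concerns all faces and is verified by algebraic computations in an appendix. Our contribution is a short verification of what (ii) needs, together with the observation that changing one coefficient yields (i) from the same computation.

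Other examples for (i) are known. As reported in [7], Bakan [2] proved their existence, and Bauschke and Borwein [5] gave one in $\mathbb R^7$. Bakan, Deutsch, and Li (see [3]) found another in $\mathbb R^4$, as well as a non-conical one in $\mathbb R^3$. Part of (iii) goes back to Bakan [1]. We rely on the account in [7] for these four attributions. The nice but non-amenable cone of Lourenço, Roshchina, and Saunderson [9] also yields (i). None of these results is used below.

Our notation is as follows. We write $\operatorname{cone}(S)$ for the set of nonnegative linear combinations of points of $S$, and $S^\oplus:=\{u:\langle u,S\rangle\ge0\}$ for the positive polar of $S$. For a closed convex set $C$ and $x\in C$, the *normal cone* is $N_C(x):=-(C-x)^\oplus$ and the *tangent cone* is $T_C(x):=\operatorname{cl}\operatorname{cone}(C-x)$. The projection onto $C$ is $P_C$, and $B_X$ is the closed unit ball. A pair is *linearly regular* if the distance inequality above holds with $S=X$.

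## 2. A small tool box

### Normal cones

The cones $T_C(x)$ and $N_C(x)$ are negative polars of each other. Moreover, the polar of the intersection of two closed convex cones is the closure of the sum of their polars [11, Corollary 16.4.2]. Hence
$$\text{CHIP holds at }x\iff N_C(x)=\operatorname{cl}\big(N_{C_1}(x)+N_{C_2}(x)\big).\tag{1}$$
The inclusion "$\supseteq$" always holds. If $L$ is a closed convex cone and $x\in L$, then testing a normal vector against $0$ and $2x$ gives
$$N_L(x)=-(L^\oplus\cap x^\perp).\tag{2}$$

The following is known [6, Theorem 3]. It is needed only in Section 5, and we recall the proof.

**Fact 2.1.** *Bounded linear regularity $\Rightarrow$ strong CHIP $\Rightarrow$ CHIP.*

**Proof.** The second implication follows from (1). For the first, take $x\in C$ and $y\in N_C(x)$ with $\|y\|\le1$. For a suitable $\kappa$ and all $z$ near $x$,
$$\langle y,z-x\rangle\le\langle y,z-P_Cz\rangle\le d(z,C)\le f_1(z)+f_2(z),\qquad f_i:=\kappa\, d(\cdot,C_i).$$
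The functions $f_i$ are finite and convex, and they vanish at $x$. So $y\in\partial(f_1+f_2)(x)=\partial f_1(x)+\partial f_2(x)$ by the sum rule [11, Theorem 23.8]. Since $f_i$ vanishes on $C_i$, we have $\partial f_i(x)\subseteq N_{C_i}(x)$. □

### A family of cones

**Definition 2.2.** For $\alpha\in\mathbb R$ and $t\in[0,1]$, put
$$\boxed{p(t):=(1,t,t^2,0)\quad\text{and}\quad g_\alpha(t):=(1,t,\alpha t^2,t^3).}$$
In $\mathbb R^4$, let
$$K_\alpha:=\operatorname{cone}\{p(t),g_\alpha(t):0\le t\le1\},\qquad F:=\operatorname{cone}\{p(t):0\le t\le1\},\qquad Y:=\mathbb R^3\times0.$$
In $\mathbb R^3$, let
$$D_\alpha:=\operatorname{conv}\{(t,t^2,0),(t,\alpha t^2,t^3):0\le t\le1\},\qquad H:=\mathbb R^2\times0.$$

**Proposition 2.3.** *Let $E_\alpha:=F^\oplus\setminus(K_\alpha^\oplus+Y^\perp)$. Then:*

(i) *$D_\alpha$ is compact, $K_\alpha$ is a closed convex cone, and $K_\alpha\cap Y=F$.*

(ii) *$E_\alpha=\emptyset$ if $\alpha\ge0$, and $E_\alpha=\{(0,0,c,d):c>0,\ d\in\mathbb R\}$ if $\alpha<0$.*

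(iii) *$N_F(x)\setminus\big(N_{K_\alpha}(x)+N_Y(x)\big)=-(E_\alpha\cap x^\perp)$ for every $x\in F$.*

**Proof.** (i): The set $D_\alpha$ is the convex hull of a compact set, hence compact. Therefore $K_\alpha=\mathbb R_+\cdot(1\times D_\alpha)$ is closed. The last coordinate of $g_\alpha(t)$ is positive unless $t=0$, and $g_\alpha(0)=p(0)$. Thus $K_\alpha\cap Y=F$.

(ii): A vector $u=(a,b,c,d)$ lies in $F^\oplus$ exactly when
$$a+bt+ct^2\ge0\quad\text{on }[0,1].\tag{3}$$
Assume (3). Adding a vector of $Y^\perp$ replaces $d$ by an arbitrary real number $\lambda$. So $u\in K_\alpha^\oplus+Y^\perp$ exactly when, for some $\lambda$, we have $a+bt+\alpha ct^2+\lambda t^3\ge0$ on $[0,1]$. Since $a\ge0$, this says that
$$\varphi(t):=\frac{a+bt+\alpha ct^2}{t^3}\quad\text{is bounded below on }(0,1].$$

If $(a,b)\ne(0,0)$, then (3) forces $a>0$ or $a=0<b$. The continuous function $\varphi$ then tends to $+\infty$ as $t\downarrow0$, so it is bounded below.

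If $a=b=0$, then (3) means $c\ge0$. Now $\varphi(t)=\alpha c/t$, which is unbounded below exactly when $\alpha<0<c$.

(iii): By (2) and the inclusion $N_Y(x)=Y^\perp\subseteq x^\perp$,
$$N_F(x)=-(F^\oplus\cap x^\perp),\qquad N_{K_\alpha}(x)+N_Y(x)=-\big((K_\alpha^\oplus+Y^\perp)\cap x^\perp\big).$$
Take the difference of these two sets. □

### Slices

**Proposition 2.4.** *Let $z\in D_\alpha\cap H$. Then $\{D_\alpha,H\}$ has CHIP (resp. strong CHIP) at $z$ if and only if $\{K_\alpha,Y\}$ has CHIP (resp. strong CHIP) at $(1,z)$.*

**Proof.** The map $Jy:=(-\langle y,z\rangle,y)$ is a linear isomorphism from $\mathbb R^3$ onto $(1,z)^\perp$, and $\langle Jy,(1,w)\rangle=\langle y,w-z\rangle$ for all $w$. The cones $K_\alpha$ and $F$ are generated by $1\times D_\alpha$ and $1\times(D_\alpha\cap H)$, respectively. So (2) gives
$$JN_{D_\alpha}(z)=N_{K_\alpha}(1,z),\qquad JN_{D_\alpha\cap H}(z)=N_F(1,z).$$
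Also $JN_H(z)=J(H^\perp)=Y^\perp=N_Y(1,z)$. Since $J$ preserves sums and closures, the claim follows from (1) and the definition of strong CHIP. □

## 3. Strong CHIP $\not\Rightarrow$ bounded linear regularity

In this section,
$$\boxed{0\le\alpha<1;\quad\text{for instance, }\alpha=0.}$$

**Theorem 3.1.** *The pair $\{K_\alpha,Y\}$ has strong CHIP and is not boundedly linearly regular.*

**Proof.** Since $E_\alpha=\emptyset$, Proposition 2.3(iii) gives strong CHIP.

For $0<t\le1$, let $v:=(t^2,-2t,1,0)$. Then
$$\|v\|\le3,\qquad\langle v,p(s)\rangle=(s-t)^2\ge0,\qquad\langle v,g_\alpha(t)\rangle=-(1-\alpha)t^2.$$
In particular $v\in F^\oplus$, and the Cauchy–Schwarz inequality yields
$$d(g_\alpha(t),F)\ge\frac{(1-\alpha)t^2}{3},\qquad\text{whereas}\qquad d(g_\alpha(t),K_\alpha)=0,\quad d(g_\alpha(t),Y)=t^3.\tag{4}$$
Letting $t\downarrow0$ shows that no constant $\kappa$ works on the bounded set $g_\alpha([0,1])$. □

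**Corollary 3.2.** *The pair $\{D_\alpha,H\}$ in $\mathbb R^3$ has strong CHIP and is not boundedly linearly regular.*

**Proof.** Strong CHIP follows from Theorem 3.1 and Proposition 2.4. The point $z_t:=(t,\alpha t^2,t^3)\in D_\alpha$ satisfies $d(z_t,H)=t^3$ and $d(z_t,D_\alpha\cap H)\ge d(g_\alpha(t),F)$. Now use (4). □

**Remark 3.3.** The cubic arc runs at height $t^3$ above $Y$, while its projection onto $Y$ misses $F$ by a distance of order $t^2$. This is what destroys regularity. For $\alpha=1$ we have instead $P_Y(K_1)=F$. Then $d(z,F)\le d(z,Y)+d(z,K_1)$ for all $z$, so that pair is linearly regular.

## 4. CHIP $\not\Rightarrow$ strong CHIP

In this section,
$$\boxed{\alpha<0;\quad\text{for instance, }\alpha=-1.}$$

**Theorem 4.1.** *The pair $\{K_\alpha,Y\}$ has CHIP, and strong CHIP fails at $(1,0,0,0)$.*

**Proof.** The vector $(0,0,1,0)$ belongs to $E_\alpha$ and is orthogonal to $(1,0,0,0)\in F$. By Proposition 2.3(iii), strong CHIP fails at that point.

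To prove CHIP, fix $x\in F$ and $u=(0,0,c,d)\in E_\alpha\cap x^\perp$. By (1) and Proposition 2.3(iii), it suffices to approximate $-u$ by vectors of $N_{K_\alpha}(x)+N_Y(x)$.

Write $x=\sum_i\lambda_ip(t_i)$ with all $\lambda_i>0$. Then $0=\langle u,x\rangle=c\sum_i\lambda_it_i^2$ and $c>0$, so every $t_i$ is zero. Thus $x$ is a multiple of $(1,0,0,0)$.

For $\epsilon>0$, the vector $u_\epsilon:=(0,\epsilon,c,d)$ therefore lies in $x^\perp$. It lies in $F^\oplus$ by (3), and it is not in $E_\alpha$ by Proposition 2.3(ii). Hence $-u_\epsilon\in N_{K_\alpha}(x)+N_Y(x)$, and $u_\epsilon\to u$ as $\epsilon\downarrow0$. □

**Corollary 4.2.** *The pair $\{D_\alpha,H\}$ in $\mathbb R^3$ has CHIP, and strong CHIP fails at $0$.*

**Proof.** Combine Theorem 4.1 with Proposition 2.4. □

**Remark 4.3.** Taking the product of both sets with $\mathbb R^m$ carries each example of Sections 3 and 4 to every higher dimension.

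## 5. Equivalence for cones in $\mathbb R^3$

As in [7], we distinguish whether the intersection has an interior point or is polyhedral. Throughout, $C_1$ and $C_2$ are closed convex subsets of $X$ with $C:=C_1\cap C_2\ne\emptyset$. The first case is classical; see [8] and [4].

**Fact 5.1.** *If $C$ has an interior point, then $\{C_1,C_2\}$ is boundedly linearly regular.*

**Proof.** Suppose $w+rB_X\subseteq C$ with $r>0$. Let $z\notin C$ and $\delta:=\max_id(z,C_i)$. For $i=1,2$,
$$\frac{rz+\delta w}{r+\delta}=\frac r{r+\delta}P_{C_i}z+\frac\delta{r+\delta}\Big(w+\frac r\delta(z-P_{C_i}z)\Big)\in C_i.$$
So this point lies in $C$, and $d(z,C)\le\delta\|z-w\|/r$. □

For the second case we use the familiar passage to tangent cones (compare [3]). It puts the cluster-point argument of [7, Theorem 5.1] in a form that needs no further cases.

**Proposition 5.2.** *If $C$ is polyhedral and $\{C_1,C_2\}$ has CHIP, then $\{C_1,C_2\}$ is linearly regular.*

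**Proof.** Fix $x\in C$. By CHIP, the continuous and positively homogeneous function $v\mapsto\max_id(v,T_{C_i}(x))$ vanishes only on $T_C(x)$. Since $T_C(x)\cap N_C(x)=\{0\}$, compactness of the unit sphere provides $m>0$ with
$$\max_id(v,T_{C_i}(x))\ge m\|v\|\quad\text{for all }v\in N_C(x).\tag{5}$$

One $m$ serves for all $x\in C$. Indeed, $C$ is the union of the relative interiors of its finitely many faces [11, Theorems 18.2 and 19.1]. A linear functional that attains its maximum over a face at a relative interior point is constant on that face. So $N_C$, $N_{C_1}$, $N_{C_2}$, and hence also $T_{C_1}$, $T_{C_2}$, are constant on each of these relative interiors. Thus (5) comprises only finitely many different conditions.

Given $z\in X$, put $x:=P_Cz$. Then $z-x\in N_C(x)$ and $C_i\subseteq x+T_{C_i}(x)$. By (5),
$$\max_id(z,C_i)\ge\max_id(z-x,T_{C_i}(x))\ge m\|z-x\|=m\,d(z,C).\qquad\square$$

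**Theorem 5.3.** *Suppose that $C_1,C_2$ are closed convex cones and $\dim X\le3$, or that they are intersecting closed convex sets and $\dim X\le2$. Then bounded linear regularity, strong CHIP, and CHIP are equivalent for $\{C_1,C_2\}$.*

**Proof.** By Fact 2.1, it remains to derive bounded linear regularity from CHIP. If $C$ has an interior point, use Fact 5.1. Otherwise $C$ is a closed convex cone of dimension at most two, or a closed convex set of dimension at most one. In both cases $C$ is polyhedral, and Proposition 5.2 applies. □

Consequently, the cones of Theorems 3.1 and 4.1 and the sets of Corollaries 3.2 and 4.2 lie in spaces of the least possible dimension.
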